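# A Short Proof of Convergence of Penalty Estimates to the Minimal-Norm Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract** Lage, Sagastizábal and Solodov showed that quadratic penalization of the equality constraints of a quadratic program produces multipliers with a minimal-norm property. We give a short proof of their theorem. As in their work, the program is feasible and in standard form, the subproblems are solved globally, and the Hessian is either positive definite on the kernel of the constraint matrix, or positive semidefinite with second-order sufficiency at a solution. The proof compares the penalized minimizer with one explicit point, and the resulting inequality gives both primal and dual convergence. It needs neither their partial Mangasarian–Fromovitz condition nor monotone penalty parameters. It also shows that the whole sequence of estimates converges, with a rate, to the equality multiplier of smallest norm.

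**Keywords** Minimal-norm multiplier · Quadratic penalty · Dual regularization · Quadratic programming · Two-stage stochastic programming

**Mathematics Subject Classification** 90C20 · 90C31 · 90C15 · 65K05

## 1 Introduction and Motivation

When Lagrange multipliers are used as prices and are not unique, one needs a rule for choosing among them. Lage, Sagastizábal and Solodov [1] study such a rule for the feasible quadratic program

$$
\min\ f(x):=\langle g,x\rangle+\tfrac12\langle Hx,x\rangle\quad\text{s.t.}\quad x\ge 0,\ \ Ax=b. \tag{1}
$$

Here $H$ is symmetric, possibly indefinite, and $A\in\mathbb R^{m\times n}$ has arbitrary rank. For $\beta>0$, they take a global solution $x^\beta$ of

$$
\min\ F_\beta(x):=f(x)+\frac1{2\beta}\|Ax-b\|^2\quad\text{s.t.}\quad x\ge0, \tag{2}
$$

and form the estimates

$$
\pi^\beta:=\frac{Ax^\beta-b}{\beta},\qquad \mu^\beta:=\nabla f(x^\beta)+A^\top\pi^\beta. \tag{3}
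$$

The vector $\mu^\beta=\nabla F_\beta(x^\beta)$ is the multiplier of the constraint in (2).

Their main result [1, Theorem 3.4] describes the limits of these estimates as $\beta$ decreases to zero. It assumes one of two second-order conditions, recalled in Section 3, and the partial Mangasarian–Fromovitz condition

$$
\operatorname{Im}A^\top\cap N_{\mathbb R^n_+}(\bar x)=\{0\} \tag{4}
$$

at the primal limit $\bar x$, where $N$ denotes the normal cone. Their proof first bounds $x^\beta$ and invokes the general convergence theorem for penalty methods. It then bounds $\mu^\beta$ using (4), identifies the limit of $A^\top\pi^\beta$, and finally inverts $A^\top$ on $\operatorname{Im}A$. Three of these steps are separate compactness arguments. This suggests a question:

*Can primal and dual convergence be read off from a single inequality?*

They can, if one starts from the expected limit. The optimality conditions for the minimal-norm multiplier $\hat\pi$ provide a direction $w$ with $Aw=\hat\pi$. For small $\beta$, the point $\bar x+\beta w$ is feasible in (2), and its multiplier estimate is exactly $\hat\pi$. We write down $F_\beta(x^\beta)\le F_\beta(\bar x+\beta w)$ and complete a square. One compactness argument remains, and the only optimization theorem used is the multiplier rule for affine constraints.

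Several ingredients have earlier sources. When $H$ is positive semidefinite, (2) corresponds to Tikhonov regularization of the dual, and selection of the minimal-norm dual solution is classical. For linear programs, the selection is exact for small $\beta$ [2,3]. That route uses convex duality, so an indefinite $H$ must first be convexified, and primal convergence needs a separate proof. The argument below treats both of the cases in [1] directly.

The link between minimal-norm multipliers and directions of constraint violation is due to Bertsekas and Ozdaglar [4]; see also [5]. The relation $\hat\pi=Aw$ plays the part of a source condition in regularization theory [6]. Rescaling the error and comparing with a first-order path are familiar in perturbation analysis [7,8]. Our compactness step is that of [1, Theorem 3.3], applied to the rescaled error. Rates for nonlinear programs under the strict Mangasarian–Fromovitz condition, which makes the multiplier unique, are given in [9]. Our contribution is to combine these devices into one short argument for the full theorem.

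Section 2 derives the inequality, and Section 3 deduces the theorem. Section 4 specializes the inequality to two-stage stochastic linear programs.

## 2 A Perturbation Perspective

All norms are Euclidean, and inequalities between vectors are componentwise. We use the following consequence of the Farkas lemma; see [10, Chapter 12].

**Multiplier rule.** *Let $\bar y$ minimize a continuously differentiable function $\phi$ subject to finitely many affine constraints, each of the form $c_i(y)\ge0$ or $c_i(y)=0$. Then $\nabla\phi(\bar y)=\sum_i\lambda_i\nabla c_i$, where $\lambda_ic_i(\bar y)=0$ for all $i$, and $\lambda_i\ge0$ for the inequality constraints.*

Fix a solution $\bar x$ of (1). Put $I:=\{i:\bar x_i=0\}$ and $\mu(\pi):=\nabla f(\bar x)+A^\top\pi$. The multipliers of the equality constraint at $\bar x$ form the polyhedron

$$
\Pi:=\{\pi\in\mathbb R^m:\ \mu_i(\pi)\ge0\ \text{ for } i\in I,\quad \mu_i(\pi)=0\ \text{ for } i\notin I\},
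$$

which is nonempty by the multiplier rule. Let $\hat\pi$ be its unique element of minimal norm, and let $\hat\mu:=\mu(\hat\pi)$. Thus $\hat\mu\ge0$ and $\langle\hat\mu,\bar x\rangle=0$.

Now apply the rule to the minimization of $\frac12\|\pi\|^2$ over $\Pi$. The gradient of $\mu_i$ is the $i$th column of $A$, so we obtain $w\in\mathbb R^n$ with

$$
Aw=\hat\pi,\qquad \langle\hat\mu,w\rangle=0,\qquad w_i\ge0\ \text{ for } i\in I. \tag{5}
$$

Since $\bar x_i>0$ for $i\notin I$, there is $\bar\beta>0$ such that $\bar x+\beta w\ge0$ for all $\beta\in(0,\bar\beta]$.

**Proposition 2.1 (Comparison inequality)** *Let $\bar x$ solve (1), let $0<\beta\le\bar\beta$, and let $x^\beta$ be a global solution of (2). Then $v:=(x^\beta-\bar x)/\beta$ satisfies $Av=\pi^\beta$, $\langle\hat\mu,v\rangle\ge0$, and*

$$
\|Av-\hat\pi\|^2+2\langle\hat\mu,v\rangle+\beta\langle Hv,v\rangle\ \le\ \beta\langle Hw,w\rangle. \tag{6}
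$$

*Proof* We have $Av=\pi^\beta$ because $A\bar x=b$, and $\langle\hat\mu,v\rangle=\langle\hat\mu,x^\beta\rangle/\beta\ge0$. For any $u\in\mathbb R^n$,

$$
F_\beta(\bar x+\beta u)=f(\bar x)+\beta\langle\nabla f(\bar x),u\rangle+\tfrac{\beta^2}{2}\langle Hu,u\rangle+\tfrac\beta2\|Au\|^2 .
$$

Substituting $\nabla f(\bar x)=\hat\mu-A^\top\hat\pi$ and completing the square gives

$$
F_\beta(\bar x+\beta u)=f(\bar x)-\tfrac\beta2\|\hat\pi\|^2+\tfrac\beta2\Big[\|Au-\hat\pi\|^2+2\langle\hat\mu,u\rangle+\beta\langle Hu,u\rangle\Big]. \tag{7}
$$

By (5), the bracket equals $\beta\langle Hw,w\rangle$ at $u=w$. Hence (6) is the inequality $F_\beta(x^\beta)\le F_\beta(\bar x+\beta w)$, which holds because $\bar x+\beta w\ge0$. □

If $H$ is positive semidefinite, (6) already gives $\|\pi^\beta-\hat\pi\|^2\le\beta\langle Hw,w\rangle$. For primal convergence, and for indefinite $H$, it remains only to bound $v$.

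## 3 A Nonlinear Programming Perspective

The critical cone of (1) at a solution $\bar x$ is

$$
K(\bar x):=\{d\in\operatorname{Ker}A:\ \langle\nabla f(\bar x),d\rangle\le0,\ \ d_i\ge0\ \text{ whenever } \bar x_i=0\}.
$$

The two alternative assumptions of [1, Theorems 3.3 and 3.4] are the following.

**(A1)** $\langle Hd,d\rangle>0$ for all $d\in\operatorname{Ker}A\setminus\{0\}$.

**(A2)** $H$ is positive semidefinite, and (1) has a solution $\bar x$ such that $\langle Hd,d\rangle>0$ for all $d\in K(\bar x)\setminus\{0\}$.

Under (A1), $f$ is strongly convex on $\{x:Ax=b\}$, so the feasible problem (1) has a unique solution, which we call $\bar x$. In either case, define $\hat\pi$, $\hat\mu$ and $w$ at $\bar x$ as in Section 2.

**Theorem 3.1 (Primal and dual convergence)** *Let (1) be feasible and satisfy (A1) or (A2). Let $0<\beta_k\to0$, let $x^k$ be a global solution of (2) for $\beta=\beta_k$, and let $\pi^k,\mu^k$ be the estimates (3). Then*

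$$
\|x^k-\bar x\|=O(\beta_k),\qquad \|\pi^k-\hat\pi\|+\|\mu^k-\hat\mu\|=O\big(\sqrt{\beta_k}\big).
$$

*Proof* For large $k$, Proposition 2.1 applies to $v^k:=(x^k-\bar x)/\beta_k$. We claim that $\{v^k\}$ is bounded. Otherwise, along a subsequence, $t_k:=\|v^k\|\to\infty$ and $v^k/t_k\to z\ne0$.

The first two terms in (6) are nonnegative. Dropping both and dividing by $\beta_kt_k^2$ gives, in the limit, $\langle Hz,z\rangle\le0$. Dropping only the second and dividing by $t_k^2$ gives $Az=0$, since $\beta_k\to0$. This contradicts (A1).

Under (A2), the third term in (6) is nonnegative too. Keeping only the second term on the left and dividing by $t_k$ gives $\langle\hat\mu,z\rangle\le0$. Therefore
$$\langle\nabla f(\bar x),z\rangle=\langle\hat\mu,z\rangle-\langle\hat\pi,Az\rangle\le0.$$
Also $z_i\ge0$ for $i\in I$, because $v_i^k=x_i^k/\beta_k\ge0$ for these indices. Thus $z\in K(\bar x)\setminus\{0\}$ and $\langle Hz,z\rangle\le0$, contradicting (A2).

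So $\{v^k\}$ is bounded, which is the primal estimate. Returning to (6),

$$
\|\pi^k-\hat\pi\|^2\le\beta_k\big(\langle Hw,w\rangle-\langle Hv^k,v^k\rangle\big)=O(\beta_k).
$$

The estimate for $\mu^k$ follows from $\mu^k-\hat\mu=H(x^k-\bar x)+A^\top(\pi^k-\hat\pi)$. □

We now recover the statement of [1, Theorem 3.4], together with the primal boundedness on which it relies. The version in [1] assumes in addition that (4) holds and that $\beta_{k+1}<\beta_k$.

**Corollary 3.1 (The theorem of Lage, Sagastizábal and Solodov)** *Under the assumptions of Theorem 3.1, $\{x^k\}$ is bounded. If $x^{k_j}\to x^*$, then $\{\mu^{k_j}\}$ is bounded. For any accumulation point $\mu^*$ of $\{\mu^{k_j}\}$, the sequence $\{\pi^{k_j}\}$ converges to the unique solution $\pi^*$ of*

$$
\min\ \tfrac12\|\pi\|^2\quad\text{s.t.}\quad Hx^*+g+A^\top\pi-\mu^*=0, \tag{8}
$$

*and $(x^*,\pi^*,\mu^*)$ is a primal-dual solution of (1).*

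*Proof* By Theorem 3.1, $(x^k,\pi^k,\mu^k)$ converges to the primal-dual solution $(\bar x,\hat\pi,\hat\mu)$. Hence $x^*=\bar x$ and $\mu^*=\hat\mu$. The feasible set of (8) is then a subset of $\Pi$ containing $\hat\pi$, so $\pi^*=\hat\pi$. □

Minimality over $\Pi$ says more than (8), in which $\mu^*$ is held fixed. Consider minimizing $x_1+x_2$ subject to $x\ge0$ and $x_1-x_2=0$. Both (A2) and (4) hold at $\bar x=0$, and $\Pi=[-1,1]$. Every $\pi\in\Pi$ solves (8) for its own $\mu^*=(1+\pi,1-\pi)$, whereas Theorem 3.1 identifies the limit as $0$. If the equality is replaced by $x_1+x_2=0$, then (4) fails, but Theorem 3.1 still applies.

## 4 Application to Two-Stage Stochastic Linear Programs

For scenarios $s=1,\dots,S$ with probabilities $p^s>0$, consider

$$
\min_{x\ge0}\ \langle c,x_1\rangle+\sum_{s}p^s\langle q^s,x_2^s\rangle\quad\text{s.t.}\quad Tx_1+Wx_2^s=h^s\ \text{ for all } s. \tag{9}
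$$

Its dual, in terms of the scenario prices $y^s$, is

$$
\max\ \sum_s p^s\langle h^s,y^s\rangle\quad\text{s.t.}\quad \sum_s p^sT^\top y^s\le c,\quad W^\top y^s\le q^s\ \text{ for all } s. \tag{10}
$$

The penalized problem used in [1, Section 4.1] is

$$
\min_{x\ge0}\ \langle c,x_1\rangle+\sum_s p^s\Big(\langle q^s,x_2^s\rangle+\frac1{2\beta}\|h^s-Tx_1-Wx_2^s\|^2\Big). \tag{11}
$$

Here $H=0$, and Section 2 yields the known exactness property [2,3], with no uniqueness assumption on the primal solution.

**Corollary 4.1 (Exact prices)** *Suppose that (9) has a solution, and let $\hat y$ minimize $\sum_sp^s\|y^s\|^2$ over the solutions of (10). For all sufficiently small $\beta>0$, problem (11) is solvable, and each of its solutions satisfies*

$$
\frac{h^s-Tx_1-Wx_2^s}{\beta}=\hat y^s,\qquad s=1,\dots,S.
$$

*Proof* Multiply the $s$th block of equations in (9) by $\sqrt{p^s}$. Then (9) and (11) take the forms (1) and (2), with $H=0$. By complementary slackness, the substitution $\pi^s=-\sqrt{p^s}\,y^s$ identifies $\Pi$ with the solution set of (10). It also gives $\|\pi\|^2=\sum_sp^s\|y^s\|^2$, so $\hat\pi$ corresponds to $\hat y$.

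Let $\beta\le\bar\beta$. The bracket in (7) is nonnegative whenever $\bar x+\beta u\ge0$, and it vanishes at $u=w$. Thus $\bar x+\beta w$ solves (11). For every solution, (6) gives $\pi^\beta=\hat\pi$, which is the assertion. □

## Conclusions

The convergence theorem of [1] follows from comparing the penalized minimizer with the point $\bar x+\beta w$. Under (A1) or (A2), this comparison gives convergence of the full primal-dual sequence and identifies the limit of $\pi^k$ as the smallest element of $\Pi$. Affine constraints are what guarantee the existence of $w$, and we make no claim for nonlinear constraints. Nor do we claim that the dual rate $O(\sqrt{\beta_k})$ is optimal.
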